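# A Short Proof of the Minimal Face Stability Theorem for Projected Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Nagurney showed that, at a regular solution of a variational inequality problem (VIP) on a polyhedron, the projected dynamical system (PDS) inherits its local stability from an ordinary differential equation, the minimal face flow. This paper gives a short proof of their theorem, based on one differential inequality for a linear function. Stability and asymptotic stability are inherited whenever the vector field is continuous. Finite-time attraction is inherited if the field is locally Lipschitz, as it is in the original setting, or if the minimal face flow is also stable. The inequality does not use regularity. Consequently, for a Lipschitz field, stability at an arbitrary VIP solution is equivalent to stability for the PDS on the face exposed by the field.

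**Key Words.** Projected dynamical systems, variational inequalities, stability theory, minimal face flows, exposed faces.

## 1. Introduction

Many equilibrium problems in economics and transportation are variational inequality problems over a polyhedron. Dupuis and Nagurney (Ref. 1) associated with such a problem a projected dynamical system, whose rest points are the equilibria. The right-hand side of this system jumps at the boundary of the polyhedron, so the usual stability tests do not apply directly to a boundary equilibrium.

Zhang and Nagurney (Ref. 2, Theorem 3.4) overcame this obstacle at regular equilibria. They showed that stability, asymptotic stability, and finite-time attraction pass to the PDS from a classical flow on the smallest face containing the equilibrium; see also the monograph (Ref. 3) and the survey by Passacantando (Ref. 4). Their proof, the simplest that we have found in the literature, splits the state into components parallel and normal to the face. It derives a bound on the normal component from the Farkas lemma, polar cones, and compactness, and follows both components with the help of four neighborhoods. It then computes the projected field on the face and restarts the trajectory there by uniqueness.

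The purpose of this paper is to give a simpler proof. We retain the plan of Ref. 2, in which a trajectory first reaches the face and then follows the flow on it, but we do not split the state or estimate its distance to the face. We follow instead the linear function that defines the variational inequality,

$$\ell(x)=\langle F(x^*),x-x^*\rangle .$$

Near the solution $x^*$, and as long as $\ell>0$, there is a constant $\alpha>0$ with

$$(d/dt)\,\ell(x(t))\le-\alpha\|\dot x(t)\|\le-2\alpha^2 .$$

The reason is just that a polyhedron has finitely many normal cones. This one inequality shows that the trajectory reaches the face $\{\ell=0\}$, travels only a short way before doing so, and cannot leave that face while it stays near $x^*$. Regularity serves only to identify the motion on the face.

The ingredients have precedents in the study of active constraints. Regularity is the nondegeneracy condition of Dunn (Ref. 5) and Burke and Moré (Ref. 6). The closest source of our argument is the later work of Burke and Moré (Ref. 7). They showed that, along a sequence converging to a stationary point, the projected gradient tends to zero exactly when the sequence enters and remains in the face exposed by the negative gradient. Our speed bound (10) is a form of their observation, and the relation between nondegeneracy and the exposed face in Lemma 3.2 also belongs to their theory.

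In continuous time, finite identification was proved by Flåm (Ref. 8) for subgradient projection and by Lewis and Tian (Ref. 9) for subgradient curves. Saoud (Ref. 10) uses a Bregman remainder, the analogue of $\ell$, in a Lyapunov function for a primal–dual flow. Bounding the length of a path by the decrease of a function is a device of Łojasiewicz (Ref. 11). Our contribution is to turn these ideas into a short proof of the stability theorem, where the field need be neither a gradient nor monotone and convergence is not known beforehand.

Section 2 fixes the definitions. Section 3 contains the whole proof. In Section 4, we apply the same argument to solutions that are not regular, and Section 5 concludes.

## 2. Background and Preliminaries

Throughout, let

$$K=\{x\in R^n:\langle a_i,x\rangle\le b_i,\ i=1,\dots,m\},$$

and let $F:K\to R^n$ be continuous. A point $x^*\in K$ solves $VI(F,K)$ if

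$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in K. \tag{1}$$

We write $B(x,r)$ for an open ball and $P_A$ for the nearest-point map onto a closed convex set $A$.

For $x\in K$, the active set, the cone of feasible directions, and the normal cone are

$$\begin{aligned}
I(x)&=\{i:\langle a_i,x\rangle=b_i\},\\
D(x)&=\{d:\langle a_i,d\rangle\le0,\ \forall i\in I(x)\},\\
C(x)&=\{w:\langle w,y-x\rangle\le0,\ \forall y\in K\}.
\end{aligned}$$

We have $K\subset x+D(x)$, and each $d\in D(x)$ satisfies $x+\delta d\in K$ for small $\delta>0$. Therefore,

$$C(x)=\{w:\langle w,d\rangle\le0,\ \forall d\in D(x)\}. \tag{2}$$

Thus $C(x)$ is closed and is determined by $I(x)$. In particular, $K$ has only finitely many normal cones.

For $x\in K$ and $u\in R^n$, put

$$\pi_K(x,u)=\lim_{\delta\downarrow0}[P_K(x+\delta u)-x]/\delta .$$

We need only the following standard description of this vector.

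**Lemma 2.1.** We have $v=\pi_K(x,u)$ if and only if

$$v\in D(x),\qquad u-v\in C(x),\qquad\langle u-v,v\rangle=0. \tag{3}$$

**Proof.** By (2), conditions (3) are the usual characterization of the projection $p$ of $u$ onto the closed convex cone $D(x)$ (Moreau, Ref. 12). The point of $x+D(x)$ nearest to $x+\delta u$ is $x+\delta p$. For small $\delta>0$, it belongs to the subset $K$, and so it equals $P_K(x+\delta u)$. □

**Definition 2.1.** A trajectory of the PDS on $K$ is a locally absolutely continuous function $x:[0,\infty)\to K$ such that

$$\dot x=\pi_K(x,-F(x)),\qquad\text{for almost every }t. \tag{4}$$

We write $x_0=x(0)$. By Lemma 2.1, wherever (4) holds,

$$\dot x=-F(x)-w,\qquad w\in C(x),\qquad\langle w,\dot x\rangle=0. \tag{5}$$

If $F$ is Lipschitz on $K$, exactly one trajectory starts at each point (Refs. 1 and 13). We use this fact only in Section 4.

**Definition 2.2.** A solution $x^*$ of $VI(F,K)$ is regular if $-F(x^*)$ lies in the interior of $C(x^*)$ relative to the linear span of $C(x^*)$.

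At an interior point of $K$, this condition reads $F(x^*)=0$.

**Definition 2.3.** Given a solution $x^*$, let

$$S=\{z:\langle a_i,z\rangle=0,\ \forall i\in I(x^*)\},$$

and take $\rho>0$ with $x^*+(S\cap B(0,\rho))\subset K$. The minimal face flow (MFF) is given by

$$\dot z=-P_SF(x^*+z),\qquad z\in S\cap B(0,\rho). \tag{6}$$

Its trajectories are the solutions of (6), continued forward as far as possible.

The subspace $S$ lies in $D(x^*)$, so it is orthogonal to $-F(x^*)\in C(x^*)$. Hence $0$ is an equilibrium of the MFF. We allow $S=\{0\}$, in which case the only trajectory is constant.

**Definition 2.4.** An equilibrium $e$ of either system is:

(a) stable, if each $\epsilon>0$ admits a $\delta>0$ such that all trajectories starting in $B(e,\delta)$ stay in $B(e,\epsilon)$ for all $t\ge0$;

(b) asymptotically stable, if it is stable and all trajectories starting sufficiently near $e$ converge to $e$;

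(c) a finite-time attractor, if every trajectory starting sufficiently near $e$ equals $e$ for all large $t$.

When trajectories are unique, these are the notions used in Ref. 2.

## 3. Local Stability under Regularity

Let $x^*$ be any solution of $VI(F,K)$, and translate the coordinates so that $x^*=0$. Put

$$c=F(0),\qquad\ell(x)=\langle c,x\rangle,\qquad E=\{x\in K:\ell(x)=0\}.$$

By (1), $\ell\ge0$ on $K$. The set $E$ is the face of $K$ exposed by $-c$.

If $x\in K\setminus E$, then $\langle-c,0-x\rangle=\ell(x)>0$, so $-c\notin C(x)$. Since the normal cones are closed and finite in number, there is an $\alpha>0$ such that

$$\|c+w\|\ge3\alpha,\qquad\forall x\in K\setminus E,\ \forall w\in C(x). \tag{7}$$

By continuity, we can fix $r\in(0,\rho)$ such that

$$\|F(x)-c\|\le\alpha\quad\text{and}\quad I(x)\subset I(0),\qquad\forall x\in K\cap B(0,r). \tag{8}$$

Set $L=1+\|c\|/\alpha$. The first lemma brings a trajectory to $E$, and the second describes its motion there.

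**Lemma 3.1.** Suppose that a trajectory of the PDS lies in $B(0,r)$ during $[0,T)$, where $0<T\le\infty$. Then there is a $\tau\in[0,T]$, with $\tau\le\ell(x_0)/(2\alpha^2)$, such that

$$\|x(t)\|\le L\|x_0\|\ \text{ on }[0,\tau],\qquad x(t)\in E\ \text{ on }[\tau,T). \tag{9}$$

**Proof.** Consider a time $t\in(0,T)$ at which (5) holds. If $x(t)\notin E$, then (7) and (8) give

$$\|\dot x\|=\|F(x)+w\|\ge\|c+w\|-\alpha\ge2\alpha. \tag{10}$$

Since $\langle F(x),\dot x\rangle=-\|\dot x\|^2$ by (5), it follows that

$$(d/dt)\,\ell(x)=\langle F(x),\dot x\rangle+\langle c-F(x),\dot x\rangle\le-\|\dot x\|^2+\alpha\|\dot x\|\le-\alpha\|\dot x\|. \tag{11}$$

If $x(t)\in E$, then $\ell(x(\cdot))$ has a minimum at $t$, and its derivative is zero.

The locally absolutely continuous function $\ell(x(\cdot))$ is therefore nonincreasing on $[0,T)$. So it is positive on some interval $[0,\tau)$, possibly empty, and zero on $[\tau,T)$. Integration of (10) and (11) yields

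$$2\alpha^2\tau\le\alpha\int_0^\tau\|\dot x\|\,dt\le\ell(x_0)\le\|c\|\,\|x_0\|.$$

This bounds $\tau$ and gives $\|x(t)\|\le\|x_0\|+\|c\|\,\|x_0\|/\alpha$ for $t\le\tau$. □

**Lemma 3.2.** If $x^*=0$ is regular, then $E\subset S$, and a trajectory of the PDS solves (6) on any time interval that it spends in $E\cap B(0,r)$.

**Proof.** Let $i\in I(0)$, so that $b_i=0$ and $a_i\in C(0)$. By regularity, $-c-\eta a_i\in C(0)$ for some $\eta>0$. For $x\in E$, this gives

$$0\ge\langle-c-\eta a_i,x\rangle=-\eta\langle a_i,x\rangle\ge0 .$$

Thus $E\subset S$, and so $\dot x\in S$ almost everywhere on the interval. By (8), $S\subset D(x)$, so $C(x)$ is orthogonal to $S$. Applying $P_S$ to (5), we obtain $\dot x=-P_SF(x)$ almost everywhere, and hence everywhere, because the right-hand side is continuous. □

We can now prove the theorem of Zhang and Nagurney. In Ref. 2 (Definition 3.2), the MFF is defined for continuously differentiable $F$. The proviso in part (iii) below then holds automatically, so our statement contains all of Theorem 3.4 of Ref. 2.

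**Theorem 3.1.** Let $F$ be continuous on the polyhedron $K$, and let $x^*$ be a regular solution of $VI(F,K)$.

(i) Stability of $0$ for the MFF implies stability of $x^*$ for the PDS.

(ii) The same implication holds for asymptotic stability.

(iii) The same implication holds for finite-time attraction, provided that $F$ is locally Lipschitz or that $0$ is also stable for the MFF.

**Proof.** We keep the normalization $x^*=0$.

(i) Given $\epsilon\in(0,r)$, choose $\delta\in(0,\epsilon)$ such that the MFF trajectories starting in $B(0,\delta)$ stay in $B(0,\epsilon/2)$. Take a PDS trajectory with $\|x_0\|<\delta/L$. Let $T$ be the first time at which $\|x(t)\|=\epsilon$, with $T=\infty$ if there is none.

By Lemma 3.1, $\|x(t)\|<\delta$ on the bounded interval $[0,\tau]$, so $\tau<T$. By Lemma 3.2, the trajectory follows the MFF on $[\tau,T)$, starting from $x(\tau)\in B(0,\delta)$. Hence $\|x(t)\|<\epsilon/2$ on $[\tau,T)$, and continuity forces $T=\infty$.

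(ii) We have just shown that $x(\tau+\cdot)$ is a trajectory of the MFF starting in $B(0,\delta)$. If $\delta$ is chosen small enough, it converges to $0$.

(iii) If $0$ is stable for the MFF and $\delta$ is small enough, the same trajectory $x(\tau+\cdot)$ is eventually $0$, as required. If $F$ is locally Lipschitz, solutions of (6) are unique backward in time, so none reaches $0$ from another point. Finite-time attraction then forces $S=\{0\}$. The MFF is thus stable, and the first case applies. □

**Remark 3.1.** Taking $S=\{0\}$, we recover the fact that a regular solution at a vertex is a finite-time attractor (Ref. 2, Theorem 3.2). Nearby trajectories arrive by the time $\ell(x_0)/(2\alpha^2)$. As the proof shows, this is the only situation in which the hypothesis of (iii) can hold for a locally Lipschitz field. For a continuous field, it can hold on faces of any dimension.

The next example is not needed for the proof. It shows that the proviso in (iii) cannot be dropped when $F$ is only continuous.

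**Example 3.1.** On $K=R^2\times[0,\infty)$, use cylindrical coordinates $(s,\theta,h)$, with $0\le\theta\le2\pi$. Let $-F$ be the continuous field given by

$$\dot s=s(1-s)^{1/3},\qquad\dot\theta=\theta(2\pi-\theta)^{1/2},\qquad\dot h=h-1+3s(1-\cos\theta).$$

At $x^*=(1,0,0)$, the vector $-F(x^*)$ is the outward unit normal, so $x^*$ is regular. With $\rho=3$, the MFF consists of the first two equations, up to translation. From any point near $x^*$, the radius reaches $1$ and the angle reaches $0$ modulo $2\pi$ in finite time, and both then stay fixed. So the equilibrium is a finite-time attractor of the MFF.

Now start the PDS at $(1,\theta_0,0)$, with $\theta_0>0$ arbitrarily small. The projection affects only $\dot h$, and can only increase it. Since $\dot\theta<2\pi$, the angle needs more than half a unit of time to cross $[\pi/2,3\pi/2]$, during which $\dot h\ge2$. Thus $h$ exceeds $1$, and afterward $\dot h\ge h-1>0$. The trajectory never reaches $x^*$.

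## 4. Local Stability without Regularity

At a solution that is not regular, the minimal face may be too small to decide stability.

**Example 4.1.** Let $K=R^2_+$, $F(x_1,x_2)=(1,-x_2)$, and $x^*=0$. Here $S=\{0\}$, so the MFF is stable. The trajectories $(0,\epsilon e^t)$ show that $x^*$ is unstable for the PDS.

These trajectories escape along the exposed face. Since Lemma 3.1 does not assume regularity, we can show that this face always decides the question.

**Theorem 4.1.** Let $F$ be Lipschitz on the polyhedron $K$, let $x^*$ be any solution of $VI(F,K)$, and let

$$E=\{x\in K:\langle F(x^*),x-x^*\rangle=0\}.$$

Then $x^*$ is stable for the PDS on $K$ if and only if it is stable for the PDS on $E$,

$$\dot x=\pi_E(x,-F(x)). \tag{12}$$

The same equivalence holds for asymptotic stability, and for being a stable finite-time attractor.

**Proof.** Let $x^*=0$. Suppose that a trajectory on $K$ lies in $E$ during some interval. At almost every time in that interval, $\dot x$ is a limit of feasible directions of the polyhedron $E$ at $x$, and so is itself such a direction. The vector $w$ in (5) is normal to $E$ at $x$, because $E\subset K$, and it is orthogonal to $\dot x$. Lemma 2.1, applied to $E$, shows that (12) holds. With this fact in place of Lemma 3.2, the proof of Theorem 3.1 carries each of the three properties from $E$ to $K$.

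Conversely, let $0$ be stable for the PDS on $K$. Its trajectories that start in $E$ sufficiently near $0$ stay in $B(0,r)$. They also stay in $E$, since $\ell(x_0)=0$ gives $\tau=0$ in Lemma 3.1. Hence they solve (12), and by uniqueness they are all the trajectories of (12) that start near $0$. Each of the three properties therefore passes from $K$ to $E$. □

## 5. Summary and Conclusions

The minimal face stability theorem follows from the decrease of the linear function $\langle F(x^*),x-x^*\rangle$. Near $x^*$ and off the face where this function vanishes, the finiteness of the family of normal cones bounds the speed from below. One integration then bounds both the time and the distance traveled before the face is reached. At a regular solution, the subsequent motion is the minimal face flow, and a single exit-time argument completes the proof.

For Lipschitz fields, the same argument reduces stability at any solution to stability on the exposed face. The reduced system may then still be a projected one, and there is no reduction at all when $F(x^*)=0$. Such equilibria call for other tools, for instance the monotonicity criteria of Ref. 2.
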